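# Characterizing Explicit Collision Formulas Along Analytic Trajectories, with an O-minimal Converse to Tarski's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact collision tests are most useful when they contain no quantifiers. Such tests are known for polygons translating in the plane, even along transcendental trajectories. We determine which analytic, non-oscillating trajectories have them for all semialgebraic vehicles and obstacles with symbolic parameters, in any dimension. If the coordinates and slopes of the trajectory generate a field of transcendence degree at most two, it suffices to evaluate the trajectory at finitely many points that depend semialgebraically on the parameters. Otherwise, no library of piecewise smooth special functions with a bounded number of arguments suffices, even together with all semialgebraic functions. The proof also yields a converse to Tarski's theorem: an o-minimal expansion of a real closed field that eliminates quantifiers in a finite language defines only semialgebraic sets. In particular, no finite set of definable functions and relations gives quantifier elimination for the real exponential field.

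## I. Introduction

A safety argument for an aircraft or a robot has to account for every instant of a maneuver. Let $q(t)$ be the configuration of the vehicle, which may include its attitude. Let $y$ collect the position of the obstacle and all symbolic parameters, and let $X$ be the set of pairs $(y,q)$ that are in collision. The maneuver is unsafe when

$$\exists t\in I:\ (y,q(t))\in X. \tag{1}$$

Following Kheterpal, Tang and Jeannin [1], we call (1) the *implicit* formulation, and a quantifier-free equivalent an *explicit* formulation. The explicit one is what a runtime monitor can evaluate.

When $X$ and $q$ are semialgebraic, Tarski's theorem [3] provides an explicit formulation. The active corner method of [1] goes further. For a convex polygon translating along the graph of a function $f$, it eliminates the quantifier using finitely many evaluations of $f$, and $f$ need not be algebraic. Its authors ask about higher dimensions, rotating objects, and trajectories described by invariants of differential equations. Behind these lies a general question: *along which trajectories can the quantifier in (1) be eliminated, whatever the vehicle?*

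The answer turns on grazing contacts, which make up the boundary of the unsafe region. A grazing contact imposes two equations on the position and slope of the trajectory. If positions and slopes are confined to an algebraic surface, two equations locate the possible contacts algebraically, and these points act as active corners. If they are not so confined, we prove that no finite computation with special functions of few arguments can locate the contact, or even detect it.

In this paper, we turn this observation into a dichotomy for analytic, non-oscillating trajectories. Either one function of one argument serves for all semialgebraic vehicles, or functions of arbitrarily many arguments are needed. The negative half uses no genericity assumption, and it applies to curves as simple as $e^{-t}\sin t$. It also shows that Tarski's theorem cannot be extended to any larger o-minimal structure by adding finitely many symbols.

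## II. Overview

We illustrate both halves on a vehicle that must stay above a terrain.

### A. Trajectory

The vehicle follows the graph of $f$ over an interval $J$. We take $J=[0,1]$ and compare $f(t)=e^t$ with $f(t)=e^t+e^{\sqrt2\,t}$.

### B. Implicit Formulation

The terrain is a polynomial $P_a(t)=a_0+a_1t+\dots+a_Dt^D$ with symbolic coefficients. The unsafe region is

$$U_D(f)=\{a\in\mathbb R^{D+1} : \exists t\in J,\ P_a(t)\ge f(t)\}. \tag{2}$$

At a grazing contact inside $J$ we have $P_a(t)=f(t)$ and $P_a'(t)=f'(t)$.

### C. Explicit Formulation

For $f=e^t$, these equations imply $P_a'(t)=P_a(t)$, which no longer mentions $f$. Indeed, the maximum of $P_a(t)e^{-t}$ on $J$ occurs at an endpoint or at a root of $P_a'-P_a$. List these points as semialgebraic functions $t_1(a),\dots,t_{D+2}(a)$, keeping only the endpoints if $P_a=0$. Then

$$a\in U_D(f)\iff\bigvee_i\ P_a(t_i(a))\ge e^{t_i(a)}.$$

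For $f=e^t+e^{\sqrt2\,t}$, the functions $t,f,f'$ are algebraically independent, so this cancellation is unavailable. We can still write the test as

$$a_0\ \ge\ \min_{t\in J}\big(f(t)-a_1t-\dots-a_Dt^D\big), \tag{3}$$

treating the right side as a new special function of $D$ arguments. A straight side of a polygon has $D=1$, which explains why the method of [1] needs no differential equation. We will show that (3) is nearly optimal: every explicit formulation needs a special function of at least $D-1$ arguments.

## III. Characterization

### A. Preliminaries

A *trajectory* is a graph $q(t)=(t,f_1(t),\dots,f_m(t))$ over an open interval $I$, where the $f_i$ are real analytic. As in [1], the coordinate $t$ may be spatial. The *algebraic dimension* of $q$ is

$$\operatorname{adim}q=\operatorname{trdeg}_{\mathbb R}\mathbb R(t,f_1,\dots,f_m,f_1',\dots,f_m').$$

For a planar graph, $\operatorname{adim}q\le2$ says that $f$ satisfies a *first-order equation*, meaning $\pi(t,f,f')=0$ for a nonzero polynomial $\pi$.

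The trajectory is *non-oscillating* if every polynomial in $q(t)$ vanishes identically or has finitely many zeros. This holds for pieces of compact analytic arcs and for trajectories definable in an o-minimal structure.

A *collision problem* with $N$ parameters is a semialgebraic set $X\subseteq\mathbb R^N\times\mathbb R^{1+m}$. Its *unsafe region* is the set of $y$ satisfying (1). This covers curved, non-convex, rotating and articulated vehicles, as well as obstacles with volume.

A function $\varphi:\mathbb R^k\to\mathbb R$ is *piecewise smooth* if, for every $r$, its domain is a countable union of closed sets on each of which $\varphi$ agrees with a $C^r$ function defined near that set. Examples include all smooth functions, the floor function, the classical special functions (extended by zero where undefined), and every function definable in an o-minimal expansion of the real field [5].

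A *program of arity $k$* is a finite sequence of functions $v_1,\dots,v_s$ on $\mathbb R^N$. Each $v_j$ is obtained from the coordinates and earlier functions by applying either

- a semialgebraic function with any number of arguments, or
- a *primitive*, meaning a piecewise smooth function, with at most $k$ arguments.

An *explicit formulation of arity $k$* for a set is such a program in which $v_s$ is the indicator function of the set. Comparisons and Boolean connectives are semialgebraic, so this includes every quantifier-free formula built from these functions. The primitives may depend on $q$ and $X$ in any way. Some smoothness has to be required: by Kolmogorov's theorem [6], addition and continuous functions of one argument express (3) on any bounded box.

A *corner formula* is a Boolean combination of semialgebraic conditions on $y$ and comparisons between $f_i(\alpha(y))$ and $\zeta(y)$, where $\alpha:\mathbb R^N\to I$ and $\zeta:\mathbb R^N\to\mathbb R$ are semialgebraic. It is an explicit formulation of arity 1.

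### B. Results

**Theorem 1.** *Let $q$ be a non-oscillating trajectory.*

*(a) If $\operatorname{adim}q\le2$, the unsafe region of every collision problem has a corner formula.*

*(b) If $\operatorname{adim}q\ge3$, then for every $k\ge1$ there is a collision problem with $k+3$ parameters whose unsafe region has no explicit formulation of arity $k$. Its fibers $\{q:(y,q)\in X\}$ are compact and convex.*

Part (b) rests on a lower bound for the terrain problem.

**Theorem 2.** *Let $f$ be $C^\infty$ on a compact interval $J$ and satisfy no first-order equation on any subinterval. For $D\ge3$, the set $U_D(f)$ has no explicit formulation of arity $D-2$.*

For analytic $f$, the minimum in (3) is globally subanalytic, hence piecewise smooth. The least possible arity is then $D-1$ or $D$.

**Theorem 3.** *Let $\mathcal R$ be an o-minimal expansion of a real closed field whose theory eliminates quantifiers. Suppose that, for some $k$, every function or relation symbol with more than $k$ arguments is interpreted by a semialgebraic function or set. Then every definable set of $\mathcal R$ is semialgebraic.*

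The hypothesis on symbols holds in every finite language. Section IV proves Theorem 1(a), Section V proves Theorems 2 and 1(b), and Section VI-C proves Theorem 3.

## IV. Constructing Corner Formulas

Assume $\operatorname{adim}q\le2$. If all $f_i$ are algebraic over $\mathbb R(t)$, then $q$ is semialgebraic and Tarski's theorem applies. Otherwise we may assume that $f=f_1$ is transcendental. The construction is a parametric form of Khovanskii's Rolle argument [4].

### A. Transition Points

Each of $f',f_2,\dots,f_m$ is algebraic over $\mathbb R(t,f)$. Clear denominators in their minimal polynomials, and let $\Delta(t,u)\ne0$ be the product of the leading coefficients and discriminants, with $u$ standing for $f$. Take a cylindrical decomposition of the plane compatible with $\{\Delta=0\}$.

Since $f$ is transcendental and non-oscillating, we can remove finitely many *transition points* from $I$ so that, over each remaining interval, the graph of $f$ lies in a single open cell $V$. On $V$ the real roots of the minimal polynomials are simple, and they are analytic semialgebraic functions. By continuity,

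$$f'=F(t,f),\qquad f_i=\sigma_i(t,f),$$

with $F$ and $\sigma_i$ analytic and semialgebraic on $V$.

A transition point $t_0$ contributes the semialgebraic condition $(y,q(t_0))\in X$. It remains to treat one of the intervals, which we rename $I$, and we restrict $V$ to lie over it. After substituting the $\sigma_i$ into $X$, the question is whether $(y,t,f(t))\in X'$ for some $t\in I$, where $X'\subseteq\mathbb R^N\times V$ is semialgebraic.

### B. Active Corners

Take a cylindrical decomposition in the variable order $(y,t,u)$, compatible with $X'$ and $\mathbb R^N\times V$. It suffices to treat one cell of $X'$. This cell is a section $u=\xi(y,t)$ or a band $\xi(y,t)<u<\eta(y,t)$.

Each bounding function either stays in $V$, or coincides with the lower or upper limit of $V$. In the second case the graph of $f$ satisfies the bound automatically, and we drop it. Refine the decomposition in $(y,t)$ so that each remaining bound $\xi$ is $C^1$ on each cell. Refine it again so that, on cells where $t$ ranges over an interval,

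$$r=F(t,\xi)-\partial_t\xi$$

has constant sign.

Over a cell of the form $t=\alpha(y)$, the collision condition is already a corner formula. Consider a cell $\alpha(y)<t<\beta(y)$. Fix $y$ and put $\delta=f-\xi$. Vertical segments between the two graphs lie in $V$, so

$$\delta'=L\delta+r,\qquad L(t)=\int_0^1\partial_uF(t,\xi+\theta\delta)\,d\theta .$$

With $\mu=\exp(-\int L)>0$ we get $(\mu\delta)'=\mu r$. Thus $\mu\delta$ is strictly monotone or constant.

Let $s_\alpha$ and $s_\beta$ be the signs of $\delta$ just after $\alpha$ and just before $\beta$. Then

$$\delta\text{ has a zero in }(\alpha,\beta)\iff s_\alpha s_\beta\le0. \tag{4}$$

Also, $\delta\le0$ throughout exactly when $s_\alpha,s_\beta\le0$, and similarly for $\delta\ge0$.

Test (4), the counterpart of the product test in [1], decides whether a section is hit. By connectedness, a band is missed exactly when $f\le\xi$ throughout or $f\ge\eta$ throughout. So the endpoint signs decide both kinds of cell.

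### C. Generic Explicit Formulation

We now express $s_\alpha$ by a corner formula. The treatment of $s_\beta$ is symmetric.

Suppose first that $\alpha(y)\in I$. Let $\zeta(y)$ be the limit of $\xi(y,t)$ as $t\downarrow\alpha(y)$. It depends semialgebraically on $y$, and the point $(\alpha(y),\zeta(y))$ is the *active corner*. If $\zeta$ is infinite or differs from $f(\alpha)$, then $s_\alpha$ is the sign of $f(\alpha)-\zeta$. If $\zeta=f(\alpha)$, then $L$ is bounded near $\alpha$, so $\mu\delta\to0$ and $s_\alpha$ is the sign of $r$. (In a tie at $\beta$, the sign is that of $-r$.)

Suppose instead that $\alpha(y)$ is the left endpoint of $I$, possibly $-\infty$. By non-oscillation, the semialgebraic sets that contain $(t,f(t))$ for all $t$ close to this endpoint form an ultrafilter $\mathcal U$. We use the definability of types over $\mathbb R$ [7], [8]:

> For every ultrafilter $\mathcal U$ of semialgebraic subsets of $\mathbb R^n$ and every semialgebraic family $(Y_y)$, the set $\{y:Y_y\in\mathcal U\}$ is semialgebraic.

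Apply this to the regions above, on and below the graph of $\xi(y,\cdot)$. It shows that $s_\alpha$ is a semialgebraic function of $y$ in this case.

The disjunction over all cells, intervals and transition points is a corner formula equivalent to (1). This proves Theorem 1(a). ∎

## V. Proof of Impossibility

We follow a program step by step near a typical grazing contact. The invariant is that the contact time remains transcendental over everything computed so far, including all derivatives. This forces the program's output to be smooth across the boundary of the unsafe region, which is impossible for an indicator function.

### A. Proof Preliminaries

For use in Theorem 3, we work in two settings at once.

- In the *real setting*, $R=\mathbb R$ and primitives are piecewise smooth.
- In the *saturated setting*, $R$ underlies an $\aleph_1$-saturated o-minimal expansion of a real closed field. All functions considered, including $f$ and the primitives, are definable with parameters.

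The chain rule and the inverse function theorem hold in both settings [5, Ch. 7]. So do the following facts.

**(F1)** Countably many nowhere dense sets (definable ones, in the saturated setting) cannot cover an open box. This follows from Baire's theorem or from saturation.

**(F2)** If $\varphi$ is a primitive and $\sigma$ is a $C^r$ map on an open set, then $\varphi\circ\sigma$ is $C^r$ on a dense open subset. In the real setting, apply Baire's theorem to the preimages of the closed pieces of $\varphi$. In the saturated setting, use $C^r$ cell decomposition.

**(F3)** If the Wronskian of sufficiently differentiable functions $h_1,\dots,h_n$ vanishes on an interval, and that of $h_1,\dots,h_{n-1}$ has no zero there, then the $h_i$ are linearly dependent on that interval. Hence a Wronskian that vanishes on an interval always gives a dependence on a subinterval.

A germ is *smooth* if it has a $C^r$ representative for every $r$. Smooth germs have Taylor series, compatibly with differentiation and composition. In a field of germs, every nonzero element is invertible and so is nonzero at the base point.

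Let $f$ be $C^2$ on a closed bounded interval $J$, and $C^r$ on a dense open subset for each $r$. Assume that it satisfies no first-order equation on any subinterval. Put $N=D+1$ and

$$\Omega=\{a\in R^N:\ \max_J P_a''<\min(0,\min_J f'')\}.$$

This set is nonempty, open and semialgebraic, and it constrains only $a_2,\dots,a_D$. For $a\in\Omega$, the function $f-P_a$ is strictly convex on $J$. Let

$$S=\{a\in\Omega:\ P_a(\tau)=f(\tau),\ P_a'(\tau)=f'(\tau)\text{ for some }\tau\in\operatorname{int}J\}.$$

The contact time $\tau=\tau(a)$ is unique, and $(\tau,a_2,\dots,a_D)$ maps $S$ homeomorphically onto an open subset of $R^D$. Every point of $S$ is unsafe and becomes safe when $a_0$ is lowered. So the indicator function of $U_D(f)$ is discontinuous at every point of $S$, and Theorem 2 follows from the next statement.

**Proposition 4.** *In either setting, let $v_1,\dots,v_s$ be a program of arity $D-2$ on $R^N$. There is a point of $S$ at which all $v_j$ are smooth as functions on $R^N$.*

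We will use a standard lemma of differential algebra [9].

**Lemma 5.** *Let $\delta_1,\dots,\delta_m$ be commuting derivations of a field, with common kernel $C$. If $b_1,\dots,b_n$ are linearly independent over $C$, then $\det(\theta_ib_j)\neq0$ for some monomials $\theta_1,\dots,\theta_n$ in the derivations.*

*Proof.* Otherwise the vectors $\lambda$ with $\sum_j\lambda_j\theta b_j=0$ for all monomials $\theta$ form a nonzero space, stable under the derivations. Choose such a vector with minimal nonempty support and one entry equal to 1. Its derivatives have smaller support, so they vanish. This is a dependence over $C$. ∎

### B. An Algebraicity Lemma

The main tool says that a function of position and slope which is rational along three parameters' worth of polynomial curves must be algebraic. We write $w=(t,u,p)$, and primes denote $\partial_t$.

**Lemma 6.** *Let $P\in R[[z_1,z_2,z_3]][t]$, and suppose that the polynomials $Q_i=\partial P/\partial z_i|_{z=0}$ have nonzero Wronskian at $t=0$. Let $\Lambda(w)$ be a formal power series centered at $(0,P(0,0),P'(0,0))$. Suppose that*

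$$\Lambda(t,P,P')=A/B,\qquad A,B\in R[[z]][t],\quad B(0,0)\ne0.$$

*Then $\Lambda$ is algebraic over $R(w)$.*

*Proof.* Subtracting $P|_{z=0}$ from $u$ and $P'|_{z=0}$ from $p$ is an invertible polynomial change of variables. So we may assume that

$$P=Q_z+(\text{terms of degree}\ge2\text{ in }z),\qquad Q_z=\textstyle\sum_i z_iQ_i.$$

Let $e\ge1$ bound the $t$-degrees of $P$, $A$ and $B$. For a polynomial $G$ of degree at most $M$ in four variables, put $\Phi=G(w,\Lambda)$. Then $B^M\Phi(t,P,P')$ is a polynomial in $t$ of degree at most $2eM$.

We claim that if $\Phi\ne0$, its order at the origin is at most $2eM$. Let $\Phi_n(t;u,p)$ be its lowest nonzero homogeneous part in $(u,p)$, of degree $n$, and let $t^j$ be the largest power of $t$ dividing $\Phi_n$. The order of $\Phi$ is at most $n+j$. The part of $B^M\Phi(t,P,P')$ of degree $n$ in $z$ is

$$\Pi(z,t)=(B|_{z=0})^M\,\Phi_n(t;Q_z,Q_z').$$

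So $\Pi$ is a polynomial in $(z,t)$ of $t$-degree at most $2eM$.

Write $Q=(Q_1,Q_2,Q_3)$ and substitute the cross product $z(s)=Q(s)\times Q'(s)$. Then $Q_{z(s)}(t)=\det(Q(s),Q'(s),Q(t))$, so

$$Q_{z(s)}(t)=(t-s)^2E_1(s,t),\qquad Q_{z(s)}'(t)=(t-s)E_2(s,t).$$

Here $E_1,E_2$ are polynomials, and $E_2(0,0)=2E_1(0,0)$ is the nonzero Wronskian. With $\rho=(t-s)E_1/E_2$, we obtain

$$\Pi(z(s),t)=(B|_{z=0})^M\,(t-s)^nE_2^n\,\Phi_n(t;\rho,1).$$

The pair $(t,\rho)$ is a formal coordinate system in the $(s,t)$-plane. Hence $\Pi(z(s),t)$ is a nonzero polynomial, divisible by $t^j(t-s)^n$ in $R[[s,t]]$. Its lowest homogeneous part is then a nonzero polynomial multiple of $t^j(t-s)^n$. Comparing $t$-degrees gives $n+j\le2eM$, which proves the claim.

The polynomial $G$ has $\binom{M+4}4$ coefficients. Requiring $\Phi$ to have order greater than $2eM$ imposes $\binom{2eM+3}3$ linear conditions. For large $M$ there is a nonzero solution $G$, and the claim gives $G(w,\Lambda)=0$. ∎

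### C. Choosing the Contact

Fix the program. Let $R_0\subseteq R$ be a countable real closed field over which its semialgebraic steps are defined.

Let $O_{j,r}$ be the open subset of $S$ consisting of the points near which $v_j$ is $C^r$ on $R^N$. An *expression* is a polynomial $c$ over $R_0$ in $t$, the $a_i$, and partial derivatives (of order $\ge0$) of the $v_j$. If $r$ is the highest order in $c$, let $Z_c$ be the set of $a$ that lie in $O_{j,r}$ for each $v_j$ occurring in $c$ and satisfy $c(a,\tau(a))=0$. There are countably many sets $O_{j,r}$ and $Z_c$. All are locally closed, so their boundaries in $S$ are nowhere dense.

For each $e$, the Wronskian of the monomials of degree at most $e$ in $t,f,f'$ is nonzero on a dense open subset of $J$, by (F3). By (F1), we can choose $a^*\in S$ outside all the boundaries above, such that $f$ is smooth and all these Wronskians are nonzero at $\tau^*=\tau(a^*)$. This gives three properties.

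**(G1)** If $v_j$ is $C^r$ near points of $S$ arbitrarily close to $a^*$, it is $C^r$ near $a^*$.

**(G2)** If the $v_j$ in an expression $c$ are smooth at $a^*$ and $c(a^*,\tau^*)=0$, then $c(a,\tau(a))=0$ for all $a\in S$ near $a^*$.

**(G3)** The Taylor series of $t,f,f'$ at $\tau^*$ are algebraically independent over $R$.

We prove the following invariant by induction on $j$. The case $j=s$ gives Proposition 4.

> **(H$_j$)** The functions $v_1,\dots,v_j$ are smooth at $a^*$. Let $A_j$ be the ring of germs at $a^*$ generated over $R_0$ by the $a_i$ and by $v_1,\dots,v_j$ with all their derivatives. Then every nonzero $c\in A_j[t]$ has $c(a^*,\tau^*)\neq0$.

For $j=0$, use an invertible polynomial change of variables to write $c=\tilde c(t,P_a(t),P_a'(t),a_2,\dots,a_D)$. If $c(a^*,\tau^*)=0$, then (G2) gives $\tilde c(\tau,f(\tau),f'(\tau),a_2,\dots,a_D)=0$ on a neighborhood. By (G3), $\tilde c=0$.

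Now assume (H$_{j-1}$) and write $v=v_j$. The fraction field $K$ of $A_{j-1}$ is a field of smooth germs at $a^*$, closed under differentiation. Likewise, the rational function field $K(t)$ is a field of smooth germs at $(a^*,\tau^*)$.

### D. Semialgebraic Steps

Suppose $v=\sigma(g)$, with $\sigma$ semialgebraic over $R_0$ and $g$ a tuple from $K$. Every polynomial over $R_0$ in $g$ lies in $K$, so it has constant sign near $a^*$. Hence, for each $r$, the map $g$ sends a neighborhood of $a^*$ into a single cell of a decomposition over $R_0$ on whose cells $\sigma$ is $C^r$. So $v$ is smooth at $a^*$.

The graph of $\sigma$ is described by the signs of finitely many polynomials over $R_0$. Substitute $g$ into them, and let $\pi\in K[T]$ be the product of those that remain nonzero. The fibers of a graph are single points, so $\pi(v)=0$.

Distinct irreducible factors of $\pi$ are coprime, so at most one of them vanishes at $a^*$ when evaluated on $v$. The others give invertible germs. Thus $v$ is a root of an irreducible polynomial over $K$, and $K[v]$ is a field. Differentiating that equation shows that $K[v]$ contains all derivatives of $v$, so $A_j\subseteq K[v]$.

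Evaluation at $a^*$ embeds $K[v]$ in $R$, and the image is algebraic over the image of $K$. So $\tau^*$ remains transcendental over it. This is (H$_j$).

### E. Primitive Steps

Suppose $v=\varphi(g_1,\dots,g_k)$, with $g_i\in K$ and $k\le D-2=N-3$.

*Coordinates.* Reorder the arguments so that $dg_1,\dots,dg_l$ is a maximal $K$-independent subset of their differentials, and put $g=(g_1,\dots,g_l)$. Complete $g$ with $d=N-l\ge3$ of the coordinates $a_i$, called $z_1,\dots,z_d$, so that the Jacobian is nonzero in $K$. Then $(g,z)$ is a smooth coordinate system at $a^*$, and its coordinate derivations preserve $K$.

The remaining arguments of $\varphi$ are killed by every $\partial/\partial z_i$, so they are functions of $g$. Thus $v=\psi(g)$ near $a^*$, where $\psi$ is the composition of $\varphi$ with a smooth germ.

The polynomials $Q_i=\partial P_a/\partial z_i\in K[t]$ are linearly independent over $K$, because their coefficient vectors are the vector fields $\partial/\partial z_i$. Their Wronskians in $t$ are therefore nonzero elements of $K[t]$. By (H$_{j-1}$),

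$$W(Q_1,Q_2)\neq0\quad\text{and}\quad W(Q_1,Q_2,Q_3)\ne0\qquad\text{at }(a^*,\tau^*). \tag{5}$$

Put $w=(t,u,p)=(t,P_a(t),P_a'(t))$ and $x=(z_3,\dots,z_d)$. By the first part of (5), $(g,w,x)$ is a smooth coordinate system at $(a^*,\tau^*)$, and its coordinate derivations preserve $K(t)$. In these coordinates, the set $\tilde S=\{(a,\tau(a)):a\in S\}$ is locally given by

$$u=f(t),\qquad p=f'(t). \tag{6}$$

So $(g,t,x)$ are coordinates on $\tilde S$.

*Smoothness.* It follows that $g$ maps neighborhoods of $a^*$ in $S$ onto neighborhoods of $g(a^*)$. By (F2), for each $r$ the function $v=\psi(g)$ is $C^r$ near points of $S$ arbitrarily close to $a^*$. By (G1), $v$ is smooth at $a^*$, and hence $\psi$ is smooth at $g(a^*)$.

*Independence.* Let $C_0\subseteq K$ be the field of elements killed by every $\partial/\partial z_i$. For $h\in K(t)$, let $\hat h$ be the Taylor series at $(a^*,\tau^*)$ of the restriction of $h$ to the fiber $g=g(a^*)$. It is a series in $(w,x)$, or equivalently in $(z,t)$.

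**Claim.** *If $c_1,\dots,c_n\in K(t)$ are linearly independent over $C_0$, then the series $\hat c_\nu$ are linearly independent over $R$ even after the substitution (6).*

Apply Lemma 5 to $\partial/\partial z_1,\dots,\partial/\partial z_d,\partial/\partial t$ in the coordinates $(g,z,t)$. Their common kernel in $K(t)$ is $C_0$, and the resulting determinant is nonzero at the base point. So the $\hat c_\nu$ are independent over $R$ before the substitution.

Suppose that $H=\sum_\nu\lambda_\nu\hat c_\nu$, with $\lambda_\nu\in R$, vanishes under (6). We show that $H=0$.

Let $C\subseteq K(t)$ be the common kernel of the $x$-derivations in the coordinates $(g,w,x)$. For $h\in C$, the series $\hat h$ depends only on $w$. Also, $h$ is a quotient of elements of $K[t]$ whose denominator is nonzero at the base point. Freeze $z_4,\dots,z_d$, and center $z_1,z_2,z_3,t$ at the base point. Lemma 6 applies, by the second part of (5), and shows that

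$$\hat h\text{ is algebraic over }R(w)\quad\text{for every }h\in C. \tag{7}$$

Write $c_\nu=\sum_i h_{\nu i}b_i$, with $h_{\nu i}\in C$ and with $b_i\in K(t)$ linearly independent over $C$. Then

$$H=\sum_iH_i(w)\,\hat b_i,\qquad H_i=\sum_\nu\lambda_\nu\hat h_{\nu i}.$$

The substitution (6) commutes with differentiation in $x$. By Lemma 5, some square matrix of $x$-derivatives of the $\hat b_i$ has a determinant with nonzero constant term, so it stays invertible under (6). Hence every $H_i$ vanishes under (6).

By (7), $H_i$ is algebraic over $R(w)$. If it were nonzero, it would satisfy an equation $\sum_e\pi_e(w)H_i^e=0$ with polynomials $\pi_e$ and $\pi_0\neq0$. Substituting (6) would give $\pi_0(t,f,f')=0$ as a Taylor series, contradicting (G3). So every $H_i$ is zero, $H=0$, and all $\lambda_\nu$ vanish. This proves the claim.

*Conclusion of the step.* Every derivative of $v$ is a $K$-linear combination of functions $(\partial^\beta\psi)(g)$. So any $c\in A_j[t]$ can be written as

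$$c=\sum_{\nu=1}^n c_\nu\,\psi_\nu(g),$$

with $c_\nu\in K[t]$ and smooth germs $\psi_\nu$. Choose $n$ minimal. Elements of $C_0$ are smooth functions of $g$, so the $c_\nu$ are linearly independent over $C_0$.

Suppose $c(a^*,\tau^*)=0$. Let $\bar c_\nu(g,t,x)$ be the restriction of $c_\nu$ to $\tilde S$. By (G2),

$$\sum_\nu\bar c_\nu(g,t,x)\,\psi_\nu(g)=0 \tag{8}$$

near the base point. By the claim, there are monomials $\theta_1,\dots,\theta_n$ in the $t$- and $x$-derivations such that $\det(\theta_i\bar c_\nu)$ is nonzero at the base point, and hence nearby. Applying the $\theta_i$ to (8) shows that every $\psi_\nu$ vanishes near $g(a^*)$. So $c=0$.

This proves (H$_j$), and with it Proposition 4 and Theorem 2. ∎

### F. From Terrains to Trajectories

To finish Theorem 1(b), we reduce any trajectory of algebraic dimension at least three to a planar one.

**Lemma 7.** *Let $f_1,\dots,f_m\in R[[t]]$, and suppose that $t$, the $f_i$ and the $f_i'$ generate a field of transcendence degree at least 3 over $R$. Then $t,h,h'$ are algebraically independent for some $h$ of the form $f_i$, $f_i+f_j$ or $f_i+f_j^2$.*

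*Proof.* Suppose not. Then $h'$ is algebraic over $R(t,h)$ for every such $h$; when $h$ is itself algebraic over $R(t)$, this is automatic. In particular, the $f_i'$ add nothing to the transcendence degree. So we can choose $f=f_i$ and $g=f_j$ with $t,f,g$ algebraically independent.

Extend the partial derivations $\partial_f,\partial_g$ of $R(t,f,g)$ to its algebraic closure. They satisfy $\partial_gf'=\partial_fg'=0$.

The derivation $\partial_g-\partial_f$ kills $t$ and $f+g$, so it kills $f'+g'$. Thus $\partial_gg'=\partial_ff'$. The derivation $\partial_g-2g\,\partial_f$ kills $t$ and $f+g^2$, so it kills $f'+2gg'$. Thus

$$0=2g'+2g\,\partial_gg'-2g\,\partial_ff'=2g'.$$

So $g$ is constant, a contradiction. ∎

*Proof of Theorem 1(b).* Apply Lemma 7 to the Taylor series of $q$ at any point. It gives a convex polynomial $h$ on $\mathbb R^{1+m}$ such that $f=h\circ q$ satisfies no first-order equation. By analyticity, this holds on every subinterval.

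Choose a compact interval $J\subset I$ and a compact box $\mathcal B\supseteq q(J)$ whose first side is $J$. With $D=k+2$, set

$$X=\{(a,q):\ a\in\Omega,\ q\in\mathcal B,\ h(q)\le P_a(q_0)\},$$

where $q_0$ is the first coordinate. Since $P_a$ is concave on $J$ for $a\in\Omega$, the fibers are compact and convex. The unsafe region is $U_D(f)\cap\Omega$. Its indicator function is discontinuous at every point of $S$, so Proposition 4 rules out arity $k$. ∎

## VI. Applications

### A. Flight and Driving Maneuvers

The helix $(t,\cos t,\sin t)$ has algebraic dimension 2. So a climbing turn of bounded angle has a corner formula for every semialgebraic aircraft and obstacle in three dimensions. The aircraft may rotate with the Frenet frame of the path, and the radius, climb rate and body dimensions may be symbolic, since all of these can be absorbed into $X$. A turn in constant wind is a linear image of a helix and is covered too. Maneuvers made of finitely many such pieces are handled by disjunction.

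An orbit of a planar polynomial vector field, written as a graph, satisfies a first-order equation. Its compact arcs therefore have corner formulas for all semialgebraic vehicles, including those that turn with the heading.

In contrast, for $f=e^{-t}\sin t$ the functions $t,f,f'$ generate $\mathbb C(t,e^{(-1+i)t},e^{(-1-i)t})$ over $\mathbb C$. This field has transcendence degree 3. So no explicit formulation of arity 1 decides whether this damped oscillation clears a symbolic cubic.

### B. Linear Systems

Let $x(s)=e^{sA}x_0$ be a nonconstant orbit, and consider the minimal polynomial of $A$ on the span of $x_0,Ax_0,A^2x_0,\dots$. Let $\rho$ be the dimension over $\mathbb Q$ of the span of its complex roots. Let $\varepsilon=1$ if it has a repeated root, and $\varepsilon=0$ otherwise.

**Corollary 8.** *Each piece of a compact arc of the orbit that is an analytic graph over a coordinate falls under Theorem 1(a) if $\rho+\varepsilon\le2$, and under Theorem 1(b) otherwise.*

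*Proof.* The coordinates of $x(s)$ span the same complex space as the functions $s^je^{\lambda s}$, where $\lambda$ is a root and $j$ is less than its multiplicity. These generate a field of transcendence degree $\rho+\varepsilon$. The slopes $(Ax)_i/(Ax)_j$ lie in the same field. ∎

### C. A Converse to Tarski's Theorem

*Proof of Theorem 3.* Pass to an $\aleph_1$-saturated elementary extension, with underlying field $R$. The conclusion descends, because being a member of a given semialgebraic family is a first-order property. We may assume $k\ge1$. Replacing relations by their indicator functions, we see that every definable set has an explicit formulation of arity $k$.

Suppose that some definable $f:R\to R$ is not semialgebraic. We derive a contradiction in three steps.

*A transcendental Taylor series.* Let $W_e$ be the Wronskian of the monomials of degree at most $e$ in $t,f$. Suppose it vanished outside a finite set. By o-minimality and (F3), $f$ would satisfy a polynomial equation on each interval of a finite partition. Its graph would be a definable subset of a semialgebraic curve, and hence semialgebraic.

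So $W_e$ is nonzero on some interval. There, by (F3), each $W_{e'}$ with $e'\le e$ has finitely many zeros. By saturation there is a point at which $f$ is smooth and every $W_e$ is nonzero. Translate this point to 0. The Taylor series $\hat f$ is transcendental over $R(t)$.

*A second independent series.* Let $\lambda$ be an indeterminate. Suppose that, for polynomials $\pi_j$,

$$\sum_j\pi_j\big(\lambda,t,\hat f(\lambda t)\big)\,\hat f(t)^j=0 .$$

The coefficient of each power of $\lambda$ in $\pi_j(\lambda,t,\hat f(\lambda t))$ is a polynomial in $t$. Since $\hat f$ is transcendental, each $\pi_j(\lambda,t,\hat f(\lambda t))$ is zero.

Give $t$ weight 1 and $\lambda$ weight $-1$. Each weight component of this last identity is a power of $t$ or $\lambda$ times a polynomial in $\lambda t$ and $\hat f(\lambda t)$. Transcendence again gives $\pi_j=0$.

So the monomials in $t,\hat f(t),\hat f(\lambda t)$ are linearly independent over $R[\lambda]$. For each degree bound, this is witnessed by a minor of their coefficient matrix that is a nonzero polynomial in $\lambda$. Since $R$ is uncountable, some $\lambda\in R$ avoids the roots of all these minors. Then $t,\hat f(t),\hat f(\lambda t)$ are algebraically independent over $R$.

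*A hard terrain problem.* Lemma 7 now gives a definable function $h$, smooth at 0, with $t,\hat h,\hat h'$ algebraically independent. For each $e$, the Wronskian of the monomials of degree at most $e$ in $t,h,h'$ has a nonzero Taylor series. By o-minimality it has no zero on some interval $(0,\epsilon_e)$.

By saturation, these intervals contain a common closed interval $J$ on which $h$ is $C^2$. On no subinterval of $J$ does $h$ satisfy a first-order equation. By Proposition 4, the definable set $U_{k+2}(h)$ has no explicit formulation of arity $k$. This is the contradiction.

So every definable function of one variable is semialgebraic. By cell decomposition, so is every definable subset of $R^2$.

A standard induction finishes the proof. Let $Y\subseteq R^{n-1}\times R^2$ be definable, with $n\ge2$. Each fiber $Y_x$ is semialgebraic, and by saturation all fibers belong to one semialgebraic family $(T_c)$. Definable choice [5, Ch. 6] gives a definable map $c$ with $Y_x=T_{c(x)}$. The graphs of its components lie in $R^n$, so they are semialgebraic by induction. Hence $Y$ is semialgebraic. ∎

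The real exponential field is o-minimal [10], and $\exp$ is not semialgebraic. This gives:

**Corollary 9.** *No expansion of $(\mathbb R,+,\cdot,<,\exp)$ by definable functions and relations of bounded arity eliminates quantifiers.*

Theorem 2 supplies concrete witnesses with a single quantifier, namely the sets $U_D(e^t+e^{\sqrt2\,t})$. O-minimality cannot be dropped from Theorem 3: the real field with a predicate for the powers of two eliminates quantifiers after adding unary symbols [11].

## VII. Related Work

The implicit and explicit formulations, active corners, transition points and the product test come from [1]; work toward their certification in PVS appears in [2]. That method restricts the shape and allows a wide class of trajectories. Theorem 1 addresses the complementary question, in which the shape is arbitrary. For linear systems, Lafferriere, Pappas and Yovine [12] identified three families whose reachable sets reduce to Tarski's theorem. Without inputs, these have $\rho+\varepsilon\le1$ in Corollary 8.

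The mechanism behind Theorem 1(a) is Khovanskii's [4]. Root counting and decision procedures for one transcendental function have been developed by Maignan [13], by McCallum and Weispfenning [14], and by Barbagallo, Jeronimo and Sabia [15], [16]. Section IV adapts this line of reasoning to free parameters. Our main contribution is the converse.

Earlier failures of quantifier elimination concern restricted kinds of language. Van den Dries [17], adapting an example of Osgood, showed that adding everywhere-analytic functions to the real field gives elimination only if they are semialgebraic. That obstruction disappears once division is allowed. Gabrielov [18] gave a counterexample for exponential algebraic expressions with division. Macintyre and Marker [19] showed that the logarithm is needed for restricted analytic functions with exponentiation.

The positive theorems of Denef and van den Dries [20] and of van den Dries, Macintyre and Marker [21] use restricted analytic functions of every arity. Randriambololona [22] proved by diagonalization that functions of bounded arity do not generate all subanalytic sets. His argument does not apply to finitely generated structures such as the exponential field. To our knowledge, Theorem 3 and Corollary 9 are new.

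Superpositions of algebraic functions and functions of few variables go back to Hilbert's thirteenth problem and to Ostrowski [23]. The classical lower bounds count Taylor coefficients or show that the target satisfies no algebraic differential equation. Our targets can be built from a single elementary function, and we must also exclude implicit equations for them. The dimension count in Lemma 6 follows Siegel's auxiliary polynomial method [24], which also underlies algebraicity criteria such as Bost's [25].

## VIII. Conclusion and Future Work

An analytic, non-oscillating trajectory has explicit formulations of bounded arity for all semialgebraic collision problems exactly when its algebraic dimension is at most two. In that case corner formulas suffice.

Several questions remain open. Theorem 2 leaves a gap between arities $D-1$ and $D$. Our lower bounds use symbolic shape parameters, and we do not classify trajectories for a single numeric vehicle. Finally, Theorem 1(a) is an existence statement: an implementation would have to compute the transition points and the limiting signs of Section IV-C for the trajectory at hand.

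## References

[1] N. Kheterpal, E. Tang, J.-B. Jeannin. Automating geometric proofs of collision avoidance with active corners. *FMCAD*, 359–368, 2022.

[2] N. Kheterpal, J.-B. Jeannin. Towards a formalization of the active corner method for collision avoidance in PVS. *FTSCS*, 2022.

[3] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[4] A. Khovanskii. *Fewnomials*. AMS, 1991.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[6] A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

[7] L. van den Dries. Tarski's problem and Pfaffian functions. *Logic Colloquium '84*, North-Holland, 1986.

[8] D. Marker, C. Steinhorn. Definable types in o-minimal theories. *J. Symbolic Logic* 59, 1994.

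[9] E. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

[10] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[11] L. van den Dries. The field of reals with a predicate for the powers of two. *Manuscripta Math.* 54, 1985.

[12] G. Lafferriere, G. Pappas, S. Yovine. Symbolic reachability computation for families of linear vector fields. *J. Symbolic Comput.* 32, 2001.

[13] A. Maignan. Solving one and two-dimensional exponential polynomial systems. *ISSAC*, 1998.

[14] S. McCallum, V. Weispfenning. Deciding polynomial-transcendental problems. *J. Symbolic Comput.* 47, 2012.

[15] M. L. Barbagallo, G. Jeronimo, J. Sabia. Zero counting for a class of univariate Pfaffian functions. arXiv:1506.07406.

[16] M. L. Barbagallo, G. Jeronimo, J. Sabia. Decision problem for a class of univariate Pfaffian functions. arXiv:1905.10882.

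[17] L. van den Dries. Remarks on Tarski's problem concerning $(\mathbb R,+,\cdot,\exp)$. *Logic Colloquium '82*, 97–121, North-Holland, 1984.

[18] A. Gabrielov. Counterexamples to quantifier elimination for fewnomial and exponential expressions. *Moscow Math. J.* 7, 2007.

[19] A. Macintyre, D. Marker. A failure of quantifier elimination. *Rev. Mat. Univ. Complut. Madrid* 10, 1997.

[20] J. Denef, L. van den Dries. $p$-adic and real subanalytic sets. *Ann. of Math.* 128, 1988.

[21] L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140, 1994.

[22] S. Randriambololona. O-minimal structures: low arity versus generation. arXiv:1303.4419.

[23] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8, 1920.

[24] C. L. Siegel. Meromorphe Funktionen auf kompakten analytischen Mannigfaltigkeiten. *Nachr. Akad. Wiss. Göttingen*, 1955.

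[25] J.-B. Bost. Algebraic leaves of algebraic foliations over number fields. *Publ. Math. IHÉS* 93, 2001.
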